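\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\st}{\mathsf s}
\newcommand{\se}{\mathsf e}
\newcommand{\sg}{\mathsf g}
\newcommand{\de}{\mathrm d}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nD}[1]{\|#1\|_{\diamond}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title[Runge--Kutta Solvers for the Probability Flow ODE]{Optimal Dimension Dependence of Runge--Kutta Solvers for the Probability Flow ODE}
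\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deterministic samplers for score-based generative models apply a numerical integrator to the probability flow ODE. We determine how the number of steps of an explicit Runge--Kutta method must grow with the dimension $d$. For a method of order $p$ with step size $h$, and a learned score with $L^2$ error $\delta$ and bounded second derivatives, we prove a total variation bound $O(d^{3/4}\delta^{1/2}+(dh)^p)$. The best earlier bound for $C^2$ scores was $O(d^{7/4}\delta^{1/2}+d\,(dh)^p)$, so the number of steps for accuracy $\varepsilon$ drops from $d^{1+1/p}\varepsilon^{-1/p}$ to $d\,\varepsilon^{-1/p}$. When the ODE is written in terms of the denoiser, the metric entropy of the data replaces $d$ in the discretization term. We also prove two lower bounds. The score term is sharp, and on a uniform grid every explicit Runge--Kutta method, whatever its order, can have error bounded away from zero after $O(d)$ steps with the exact score.
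\end{abstract}

\maketitle

\section{Introduction}

Score-based generative models \cite{SD15,HJA20,Song21} sample from a distribution on $\R^d$ by undoing a process that gradually replaces data with Gaussian noise. To run this process backwards one needs only the score, the gradient of the logarithm of the noisy density. A neural network is trained to approximate the score in mean square.

The noise can be removed by a stochastic differential equation or by an ordinary differential equation, the probability flow ODE. The second route is popular because high-order integrators apply to it \cite{DDIM,DPM}. It is harder to analyze in total variation, because no fresh noise smooths out the distortion of volume caused by a numerical step. This leads to the question we study: \emph{how many Runge--Kutta steps does the probability flow ODE need in dimension $d$, and how accurate must the score be?}

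For stochastic samplers, polynomial guarantees for general data were proved in \cite{Chen23} and made nearly linear in $d$ in \cite{Benton}. A rejection sampler \cite{CCDR} reaches accuracy $\varepsilon$ at a cost linear in the intrinsic dimension and polylogarithmic in $1/\varepsilon$. For deterministic samplers of first order, $\wt O(d/\varepsilon+d^2)$ steps suffice \cite{LWCC}, and rates governed by the intrinsic dimension appear in \cite{LHC,TY}. The study of Runge--Kutta methods of general order $p$ was begun by Huang, Huang and Lin \cite{HHL24}. They proved the bound $O(d^{3/4}\delta^{1/2}+d\,(dh)^p)$ when the learned score has $p+1$ bounded derivatives in space and time, and later \cite{HHL25} the bound $O(d^{7/4}\delta^{1/2}+d\,(dh)^p)$ when it has two bounded derivatives in space. Both give $d^{1+1/p}\varepsilon^{-1/p}$ steps, times polynomial factors in the derivative bounds and the size of the support. Assuming instead that the Jacobian of the score is learned accurately, Li, Zhou, Wei and Chen \cite{LZWC} obtained $\wt O(d^2+d^{1+2/p}\varepsilon^{-1/p})$ for an iterated collocation method. Wei and Huang \cite{WH} removed the term $d^2$ and let $p$ grow logarithmically with the number of steps, which gives $d^{1+o(1)}\varepsilon^{-1/K_1}$ for a large constant $K_1$. Collocation also underlies the high-accuracy sampler of \cite{GCS} for Gaussian convolutions of bounded data. As for lower bounds, the orders in $h$ of two standard solvers are known to be sharp \cite{JLCL}, and any sampler needs about $\sqrt d$ queries to an approximate score \cite{XP}. These results leave open whether a method of fixed order $p\geq2$ needs more than $d$ steps, or can manage with fewer.

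\subsection{Our Contributions}
\begin{itemize}
\item Theorem~\ref{t:main} gives the bound $O(d^{3/4}\delta^{1/2}+(dh)^p)$ for the sampler of \cite{HHL24}. The only regularity required of the learned score is a bound on its second spatial derivatives, and this bound does not enter the discretization term. The early stopping time enters through a logarithm.
\item For the same methods applied in denoiser form, the metric entropy $d_*\leq d$ of the data replaces $d$ in the discretization term. The dependence on $p$ is explicit. This yields a deterministic sampler with $d_*\,\mathrm{polylog}(1/\varepsilon)$ score evaluations, up to logarithms of the other parameters (Corollary~\ref{c:complexity}).
\item Theorem~\ref{t:lower} shows that linear growth in $d$ cannot be avoided. For any fixed method with $N\to\infty$ uniform steps, the worst-case discretization error tends to zero if and only if $d/N\to0$. Proposition~\ref{p:scorelower} shows that the score term is sharp in all its parameters.
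\end{itemize}

The upper bound comes from treating the step size as a complex variable. The log-likelihood ratio of one step is holomorphic in a disc of radius of order $1/d$. We bound it there by a quantity whose average over time is $d$ times smaller than its worst case, and the Schwarz lemma carries this gain to every order. The lower bound reduces the sampler to the iteration of an analytic map of the line, and shows that this iteration distorts volume for every Runge--Kutta method.

Several ingredients are borrowed. Interpolating between the $L^2$ error and the second derivatives of the score is the idea of \cite{HHL24}, and inserting the exact-score scheme between the flow and the sampler is that of \cite{HHL25}. One-step density ratios are used in \cite{LWCC}, and with injectivity on a good set in \cite{ZZCL}. The time-averaged bound on the squared posterior covariance is known from \cite{Benton,LWCC}, and covering arguments for the posterior go back to \cite{LY}. The sharp transition of a diffusion on exponentially many random points is described in \cite{BBBM}, and such point sets are used for lower bounds in \cite{XP,KW}.

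\subsection{Notations}
\begin{itemize}
\item $|x|$ is the Euclidean or Hermitian norm. The product $x\cdot y=\sum_kx_ky_k$ is bilinear, also for complex vectors.
\item $\nF{M}$ is the Frobenius norm, and $\nD{M}=\nF M+|\tr M|$. Note that $\nD{MM'}\leq2\nF M\nF{M'}$.
\item $\TV$ is half the $L^1$ distance, $F_\#q$ is the push-forward of $q$, and $\phi$ is the density of $\cN(0,I_d)$.
\item Outside Appendix~\ref{a:lower}, the positive constants $C,c$ depend only on the number $B$ in \eqref{e:tableau}. In particular they do not depend on the order or the number of stages.
\end{itemize}

\section{Preliminaries}

\subsection{Score-based Generative Model}
Let $X\sim\mu_*$ be the data and $W\sim\cN(0,I_d)$ independent noise. Fix an early stopping time $\tau>0$ and a horizon $T\geq\tau+1$. We index everything by the reverse time $t\in[0,T-\tau]$ and put
\[
\lambda_t=e^{-(T-t)},\qquad \sigma_t=(1-\lambda_t^2)^{1/2},\qquad \gamma_t=\lambda_t/\sigma_t .
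\]
Let $\varrho_t$ be the density of $\lambda_tX+\sigma_tW$, that is, of the Ornstein--Uhlenbeck process at time $T-t$. The probability flow ODE with score estimate $s_t$ is
\begin{equation}\tag{S}
\frac{\de x}{\de t}=x+s_t(x).
\end{equation}
If $s_t=\nabla\log\varrho_t$, its flow carries $\varrho_0$ to $\varrho_t$. In the variables $y=x/\sigma_t$ and $\gamma=\gamma_t$, the same equation reads
\begin{equation}\tag{D}
\frac{\de y}{\de\gamma}=\frac{y+\sigma_ts_t(\sigma_ty)}{\gamma}.
\end{equation}
For the exact score, the right side is the denoiser $\E[X\mid\gamma X+W=y]$. We call (S) the standard form and (D) the denoiser form. The natural length of the time interval is
\[
\Lambda=\log\frac{\gamma_{T-\tau}}{\gamma_0}=\int_0^{T-\tau}\frac{\de t}{\sigma_t^2},\qquad 1\leq\Lambda\leq T+\frac12\log\frac1{2\tau}.
\]

\subsection{Time Integrator}
For an equation $x'=V(u,x)$, a step of length $H$ of an explicit Runge--Kutta method with $\st$ stages computes
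\[
x_j=x+H\sum_{k<j}a_{jk}V(u+c_kH,x_k),\qquad 1\leq j\leq\st+1,
\]
and returns $x_{\st+1}$. We abbreviate the index $\st+1$ by $+$, so the $a_{+k}$ are the usual weights. We assume throughout that
\begin{equation}\label{e:tableau}
c_j=\sum_ka_{jk}\in[0,1],\qquad c_+=1,\qquad \max_j\sum_k|a_{jk}|\leq B .
\end{equation}
The method has order $p$ if, for every smooth $V$, the Taylor coefficients in $H$ of $x_+$ and of the exact solution agree through degree $p$.

Choose a grid $0=t_0<\dots<t_N=T-\tau$ and set
\[
h_i=\log(\gamma_{t_{i+1}}/\gamma_{t_i}),\qquad h=\max_ih_i .
\]
\emph{Scheme} (S) applies the method to (S) on the grid $(t_i)$. This is the sampler of \cite{HHL24}. \emph{Scheme} (D) applies it to (D) on the grid $(\gamma_{t_i})$. For Euler's method this is DDIM \cite{DDIM}, and in general it is a data-prediction solver in the spirit of \cite{DPM}. In both cases $t_{ij}\in[t_i,t_{i+1}]$ denotes the time of stage $j$ in step $i$, and $\wt\varrho_{t_i}$ is the law of the numerical solution in the variable $x$. The grid with $h_i\equiv h$ has $N=\Lambda/h$ steps. Its steps in $t$ have length about $h\sigma_t^2$, so they shrink geometrically near the data.

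\section{Main Results}

\begin{assumption}\label{as:data}
The distribution $\mu_*$ is supported in $\{|x|\leq R\}$. We write $\mathsf N$ for the least number of balls of radius $\sqrt{\tau/d}$ that cover its support, and $d_*=\min\{d,1+\log\mathsf N\}$.
\end{assumption}

As in \cite{HHL25}, we assume no regularity of $s_t$ in time, so its error is measured at the times where it is used. Since $h_i\sigma_{t_{ij}}^2\approx t_{i+1}-t_i$, the sum below is a Riemann sum for the squared error used in \cite{HHL24}.

\begin{assumption}\label{as:score}
For each $j\leq\st$,
\[
\sum_{i=0}^{N-1}h_i\,\sigma_{t_{ij}}^2\int|s_{t_{ij}}-\nabla\log\varrho_{t_{ij}}|^2\,\varrho_{t_{ij}}\,\de x\leq\delta^2 .
\]
\end{assumption}

\begin{assumption}\label{as:smooth}
There is $L\geq1$ such that, at each stage time $t$, the function $s_t$ is $C^2$ and every second partial derivative of every component of $s_t$ is bounded in absolute value by $L\sigma_t^{-3}$.
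\end{assumption}

Under Assumption~\ref{as:data}, the exact score satisfies these conditions with $\delta=0$ and some finite $L$.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{as:data}--\ref{as:smooth} hold and that the method has order $p\geq1$. Put
\[
n=d+R+p\quad\text{for scheme \textup{(S)}},\qquad n=d_*+p\quad\text{for scheme \textup{(D)}}.
\]
Then, with $C$ depending only on $B$,
\begin{equation}\label{e:main}
\TV(\varrho_{T-\tau},\wt\varrho_{T-\tau})\leq\TV(\varrho_0,\wt\varrho_0)
+\underbrace{C\,\st\,(d\Lambda)^{3/4}(L\delta)^{1/2}}_{\text{score error}}
+\underbrace{\Lambda\,(Cnh)^p}_{\text{discretization error}} .
\end{equation}
If $\wt\varrho_0=\cN(0,I_d)$, the first term is at most $e^{-T}(R+\sqrt d)$.
\end{theorem}

\begin{remark}
For data in $[-D,D]^d$ and uniform time steps $\Delta t$, the last two terms in the bound of \cite{HHL24} are, up to constants,
\[
(dT)^{3/4}(L'+\tau^{-2}D^3)^{1/2}\delta^{1/2}\qquad\text{and}\qquad d\,(L'D)^{p+1}\log(T/\tau)\,(d\,\Delta t)^p,
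\]
where $L'$ bounds all space and time derivatives of $s_t$ up to order $p+1$. Here $R\leq D\sqrt d$, so for fixed $p$ we have $n=O(d)$ whenever $D\leq\sqrt d$. In this range, with steps measured by $h$, Theorem~\ref{t:main} removes the factor $d\,(L'D)^{p+1}$ and the term $\tau^{-2}D^3$. The Jacobian hypotheses of \cite{LZWC,WH} are of a different kind from ours, so we compare with those papers only through the number of score evaluations.
\end{remark}

\begin{corollary}\label{c:complexity}
Let $0<\varepsilon<1$, $T=\max\{\tau+1,\log(3(R+\sqrt d)/\varepsilon)\}$ and $\wt\varrho_0=\cN(0,I_d)$. Take $h_i\equiv h$, and suppose that the score term in \eqref{e:main} is at most $\varepsilon/3$.
\begin{enumerate}
\item Any method of order $p$ has error at most $\varepsilon$ with $N=O(n\,\Lambda^{1+1/p}\varepsilon^{-1/p})$ steps.
\item There is a method with $B=1$ for which scheme \textup{(D)} has error at most $\varepsilon$ and uses
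\[
O\big(\Lambda\,(d_*+\log(3\Lambda/\varepsilon))\log^2(3\Lambda/\varepsilon)\big)
\]
score evaluations.
\end{enumerate}
\end{corollary}

Part (2) matches, up to logarithms, the cost of the stochastic sampler of \cite{CCDR}. That sampler asks less of the score, while ours uses no randomness after its initial point. We turn to the lower bounds.

\begin{theorem}\label{t:lower}
Fix a method satisfying \eqref{e:tableau}, either scheme, the times $\tau,T$, and $\beta_0>0$. Use $N$ steps that are uniform in $t$ or in $\log\gamma_t$. There are $c>0$ and $N_0$ with the following property. For all $N\geq N_0$ and $d\geq\beta_0N$, there is a finitely supported $\mu_*$ with $R\leq2\sqrt d$ such that the sampler with the exact score and $\wt\varrho_0=\varrho_0$ satisfies
\[
\TV(\varrho_{T-\tau},\wt\varrho_{T-\tau})\geq c .
\]
\end{theorem}

Together with Theorem~\ref{t:main}, this shows that the largest discretization error over data with $R\leq2\sqrt d$ tends to zero as $N\to\infty$ exactly when $d/N\to0$.

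\begin{proposition}\label{p:scorelower}
Let $\mu_*$ be the point mass at $0$. For all $d,\tau,T$, all $L\geq1$ and all $0<\delta\leq1$, there is a score estimate satisfying Assumptions~\ref{as:score} and~\ref{as:smooth} on every grid such that, for every method, either scheme, and $\wt\varrho_0=\varrho_0$,
\[
\liminf_{h\to0}\TV(\varrho_{T-\tau},\wt\varrho_{T-\tau})\geq\tfrac1{10}\tanh\big((d\Lambda)^{3/4}(L\delta)^{1/2}\big).
\]
\end{proposition}

\subsection{Proof Outline}
Total variation contracts under maps, so the error is at most a sum of one-step errors, each started from the true density. Each of these is controlled by the log-likelihood ratio $\ell$ of the step (Appendix~\ref{a:tv}).

With the exact score, the posterior of the data at any stage point is an exponential tilt of the posterior at the starting point $y$. In Appendix~\ref{a:post} we attach two numbers to $y$. The first, $K$, is typically of order $n$ and limits the size of the allowed tilts. The second, $\Gamma$, measures how fast the posterior changes. It may be as large as $K^2$, but its average over $y$ and time is $O(n)$. In Appendix~\ref{a:disc} we show that $|\ell|\leq C|r|^2\Gamma$ for all complex step sizes $|r|\leq c/K$. The order conditions make $\ell$ vanish to order $p+1$ at $r=0$, so
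\[
|\ell|\leq Cr^2\,\Gamma\,(CrK)^{p-1}.
\]
Summing over the steps gives $\Lambda(Cnh)^p$. Passing to the learned score changes $\ell$ mainly through the trace and the Frobenius norm of the Jacobian of the score error, which are estimated in Appendix~\ref{a:score}.

For Theorem~\ref{t:lower}, proved in Appendix~\ref{a:lower}, the data are exponentially many random points. Each trajectory is captured by one of them during a time of order $1/d$. When $N$ is proportional to $d$, the log-odds of that point follow, in the limit, the given method applied with a fixed step to $\zeta'=1/(1+e^{-\zeta})$. A capture free of distortion would force the Fatou and Koenigs coordinates of this map to coincide. That is impossible, since one has an injective inverse and the other a periodic inverse.

\section{Conclusion}
Raising the order of a Runge--Kutta sampler improves the dependence on the accuracy at no cost in the dimension. On a uniform grid it cannot bring the number of steps below order $d$. Our lower bound does not cover grids adapted to the data, orders that grow with $d$, or stochastic samplers. It also does not show that $(dh)^p$ is the exact rate when $dh\to0$, since local errors may partly cancel. We leave these questions open.

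\appendix

\section{Total Variation Estimates along the Numerical Flow}\label{a:tv}

Let $F_i$ be the map of step $i$. The triangle inequality and contraction under push-forward give
\begin{equation}\label{e:telescope}
\TV(\varrho_{T-\tau},\wt\varrho_{T-\tau})\leq\TV(\varrho_0,\wt\varrho_0)+\sum_i\TV\big((F_i)_\#\varrho_{t_i},\varrho_{t_{i+1}}\big).
\end{equation}

\begin{lemma}\label{l:tv}
Let $q,q'$ be positive densities, let $F$ be a $C^1$ map that is injective on a Borel set $G$, and put $\ell=\log(q'(F)\,|\det\nabla F|/q)$. Then
\[
\TV(F_\#q,q')\leq\int_{G^c}q+\int_G\max\{-\ell,0\}\,q .
\]
If $\ell\geq-1$ on $G$, then also $\int_Gg(F)\,q\leq3\int g\,q'$ for all $g\geq0$.
\end{lemma}

\begin{proof}
The area formula gives $\int_Gg(F)e^\ell q=\int_{F(G)}g\,q'$, which proves the second claim. It also shows that the push-forward of $\mathbf 1_G\min\{1,e^\ell\}q$ lies below $q'$. The same measure lies below $F_\#q$, so its mass is at most $1-\TV(F_\#q,q')$.
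\end{proof}

We now rescale one step. Fix $i$ and write $\sigma=\sigma_{t_i}$, $\lambda=\lambda_{t_i}$ and $\xi=\gamma_{t_i}X$. Define
\[
q_\alpha(z)=\E\,\phi(z-\alpha\xi),\qquad m_\alpha(z)=\frac{\E[\xi\,\phi(z-\alpha\xi)]}{q_\alpha(z)}=\frac{z+\nabla\log q_\alpha(z)}{\alpha}.
\]
Since $\xi$ is bounded, both expectations are entire functions of $(\alpha,z)$. Write $\sigma_j,\lambda_j$ for the values at time $t_{ij}$, and let $\alpha_j=\gamma_{t_{ij}}/\gamma_{t_i}$. Dividing the $j$-th stage point by $\sigma_j$ turns $\varrho_{t_{ij}}$ into $q_{\alpha_j}$. Set
\[
(\theta,r)=\big(1,(t_{i+1}-t_i)/\sigma^2\big)\ \text{ for (S)},\qquad(\theta,r)=\big(0,e^{h_i}-1\big)\ \text{ for (D)}.
\]
In both cases $r\leq2h_i$ if $h\leq1$. For the fixed starting time $t_i$ we regard $r$ as a free variable.

\begin{lemma}\label{l:coef}
With the exact score, the rescaled stage points started from $y$ satisfy
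\begin{equation}\label{e:stage}
y_j=P_jy+\sum_{k<j}Q_{jk}\,m_{\alpha_k}(y_k).
\end{equation}
The scalars $\alpha_j,P_j,Q_{jk}$ are holomorphic in $|r|\leq c$. With $\omega_j=P_j+\sum_kQ_{jk}-\alpha_j$, they satisfy
\begin{equation}\label{e:coef}
|\alpha_j-1-c_jr|+\sum_k|Q_{jk}-ra_{jk}|\leq C|r|^2,\qquad|P_j-1|\leq C\theta|r|^2,\qquad|\omega_j|\leq C\theta\sigma|r|^2 .
\end{equation}
With the learned score, the stage points $\wt y_j$ satisfy \eqref{e:stage} with $m_{\alpha_k}$ replaced by
\[
\wh m_k=m_{\alpha_k}+\epsilon_k/\alpha_k,\qquad\epsilon_k(z)=\sigma_ks_{t_{ik}}(\sigma_kz)-\nabla\log q_{\alpha_k}(z).
\]
\end{lemma}

\begin{proof}
For (D) we have $\alpha_j=1+c_jr$, $P_j=1$ and $Q_{jk}=ra_{jk}$. For (S), put $\rho_j=\sigma_j/\sigma$. Then
\[
\lambda_j=\lambda e^{c_j\sigma^2r},\qquad\rho_j^2=1-\lambda^2\sigma^{-2}(e^{2c_j\sigma^2r}-1),\qquad\rho_j\alpha_j=e^{c_j\sigma^2r}.
\]
Hence $\rho_j=1-c_j\lambda^2r+O(|r|^2)$ and $\alpha_j=1+c_jr+O(|r|^2)$. If $m_k$ denotes the value of the exact or learned denoiser at stage $k$, the stage equations are
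\[
\rho_jy_j=y+r\sum_{k<j}a_{jk}\rho_k^{-1}(\alpha_km_k-\lambda_k^2y_k).
\]
Solve this linear system for the $y_j$ by a Neumann series in the maximum row sum norm. This gives \eqref{e:stage}, the bound on $Q_{jk}$, and $P_j=(1-c_j\lambda^2r)/\rho_j+O(|r|^2)=1+O(|r|^2)$. For the scalar input $y=m_k=1$ the solution is $y_j=\alpha_j+\omega_j$. Therefore
\[
\rho_j\omega_j+r\sum_ka_{jk}\rho_k^{-1}\lambda_k^2\omega_k=1+\sigma^2r\sum_ka_{jk}e^{c_k\sigma^2r}-e^{c_j\sigma^2r}=O(\sigma^4|r|^2),
\]
which bounds $\max_j|\omega_j|$.
\end{proof}

\section{Preliminary Estimates on the Posterior}\label{a:post}

Let $y=\xi+W$, and let $\av\cdot$ denote the conditional expectation given $y$. Put
\begin{gather*}
m=\av\xi,\qquad w=\av W=y-m,\qquad\eta=\xi-m=w-W,\qquad\Sigma=\av{\eta\eta^\top}=\nabla m,\\
S=\eta\cdot W+\tr\Sigma,\qquad Z=|\eta|^2+|\eta\cdot W| .
\end{gather*}
Note that $\av S=0$.

\begin{lemma}\label{l:Z}
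There is a universal constant $C_0$ such that $\E e^{Z/C_0}\leq e^{d_*}$.
\end{lemma}

\begin{proof}
Let $(\xi',W')$ be a conditionally independent copy of $(\xi,W)$ given $y$, and let $\Delta=\xi'-\xi=W-W'$. If $d_*=d$, put $U=1+|W|$. Otherwise, since $\gamma_t\leq\tau^{-1/2}$, the support of $\xi$ is covered by $\mathsf N$ balls of radius $d^{-1/2}$. In that case put
\[
U=1+\max_z\frac{|W\cdot(z-\xi)|}{|z-\xi|}+\frac{|W|}{\sqrt d},
\]
where $z$ ranges over the centers and $0/0=0$. Given $\xi$, each quotient is zero or the modulus of a standard normal variable. In both cases $|\Delta\cdot W|\leq(|\Delta|+1)U$ and $\E e^{U^2/C}\leq e^{Cd_*}$. The same holds for $U'$, defined from $(\xi',W')$. Since $|\Delta|^2=\Delta\cdot W-\Delta\cdot W'\leq(|\Delta|+1)(U+U')$, we obtain
\[
|\Delta|^2+|\Delta\cdot W|\leq C(U^2+U'^2).
\]
Now $\eta=-\E[\Delta\mid\xi,W]$, so the inequalities of Jensen and Cauchy--Schwarz give $\E e^{Z/C}\leq e^{Cd_*}$. One more use of Jensen's inequality removes the constant on the right.
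\end{proof}

Define two functions of $y$:
\[
K=n+\log\av{e^{Z/C_0}}+\theta|w|^2,\qquad\Gamma=\av{S^2}+\nF\Sigma^2+K+\theta\sigma|m\cdot w| .
\]
Lemma~\ref{l:Z} and $\E e^{|w|^2/4}\leq2^{d/2}$ give $\E e^{K/8}\leq e^n$. Thus $\bP(K>16n)\leq e^{-n}$ and $\E K^j\leq(C(n+j))^j$. Since $n\geq p$, Cauchy--Schwarz yields
\begin{equation}\label{e:Ktail}
\E[K^{j+1};K>16n]\leq(Cn)^j,\qquad1\leq j\leq p .
\end{equation}
For fixed $y$, the posterior probability of $Z>C_0(2K+u)$ is at most $e^{-K-u}$. Hence the weight $\Omega=e^{Z/(2C_0K)}$ satisfies
\begin{equation}\label{e:Omega}
\Omega\leq e\ \text{ on }\{Z\leq2C_0K\},\qquad\av{(K+Z)^2\,\Omega\,\mathbf 1_{Z>2C_0K}}\leq C .
\end{equation}
Using also $\sigma|m|\leq R$, we see that $\tr\Sigma\leq CK$ and $K\leq\Gamma\leq CK^2$. On average, $\Gamma$ is at the lower end of this range.

\begin{lemma}\label{l:energy}
Let $\Gamma^{(i)}$ be the function $\Gamma$ of step $i$. If $nh\leq c$, then $\sum_ih_i\,\E\Gamma^{(i)}\leq Cn\Lambda$.
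\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\E(u\cdot W-\operatorname{div}u)^2=\E|u|^2+\E\tr((\nabla u)^2)$ for a smooth bounded field $u(W)$ with bounded derivatives. Apply this, for fixed $\xi$, to $u=\eta=\xi-m(\xi+W)$, whose Jacobian is $-\Sigma$. We get $\E S^2=\E\tr\Sigma+\E\nF\Sigma^2$. Also $m\cdot w=\av{\xi\cdot W}+\tr\Sigma$ and $\sigma\E|\xi\cdot W|\leq R$. Therefore
\[
\E\Gamma\leq2\,\E\nF\Sigma^2+Cn .
\]

Let $D_i\leq Cn$ be the value of $\E\tr\Sigma$ at time $t_i$, and let $\rho=e^{2h_i}-1$. For estimating $\xi$, the observation $e^{h_i}\xi+W$ is equivalent to the pair $(\xi+W,\sqrt\rho\,\xi+W')$ with independent noises. Given the first component, the best estimator that is affine in the second has mean square error $\tr\Sigma(I+\rho\Sigma)^{-1}$. On $\{K\leq16n\}$ we have $\rho\Sigma\preceq I$. Hence
\[
e^{-2h_i}D_{i+1}\leq D_i-h_i\,\E[\nF\Sigma^2;K\leq16n].
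\]
With \eqref{e:Ktail} this gives $h_i\E\nF\Sigma^2\leq D_i-D_{i+1}+Cnh_i$. Sum over $i$.
\end{proof}

The next lemma describes the posterior at nearby complex points.

\begin{lemma}\label{l:tilt}
There is $\mathfrak c_1>0$ such that the following holds for every real $y$. Let $a\in\mathbb C$ and $v\in\mathbb C^d$ satisfy $|a|\leq\mathfrak c_1/K$ and $|v|\leq\mathfrak c_1/\sqrt K$. Put
\[
\alpha=1+a,\quad z=y+am+v,\quad\psi=aS+\alpha\,v\cdot\eta-\tfrac12a^2|\eta|^2,\quad\chi=|a|\sqrt\Gamma+|v|\sqrt K .
\]
Then
\begin{equation}\label{e:ratio}
\frac{q_\alpha(z)}{q_1(y)}=\exp\big(-a\tr\Sigma-v\cdot w-\tfrac12v\cdot v\big)\av{e^\psi},\qquad|\av{e^\psi}-1|\leq C\chi^2\leq\tfrac12 .
\end{equation}
Moreover $\mu=m_\alpha(z)-m$ and $\Sigma'=\alpha^{-1}\nabla m_\alpha(z)$ satisfy
\begin{equation}\label{e:tilt}
|\mu|\leq C\chi\Gamma^{1/4},\quad\nF{\Sigma'}\leq C\sqrt\Gamma,\quad|\tr\Sigma'|\leq CK,\quad|\tr\Sigma'-\mu\cdot w-\tr\Sigma|\leq C\chi\sqrt\Gamma .
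\end{equation}
\end{lemma}

\begin{proof}
The identity in \eqref{e:ratio} follows by expanding the square of $z-\alpha\xi=W-a\eta+v$. We have $\chi\leq C\mathfrak c_1$ and $|\psi|\leq C\mathfrak c_1(1+Z/K)$, so $e^{2|\psi|}\leq C\Omega$ for small $\mathfrak c_1$. By \eqref{e:Omega},
\[
\av{|\psi|^2e^{2|\psi|}}\leq C\big(|a|^2(\av{S^2}+1)+|v|^2K+|a|^4K^2\big)\leq C\chi^2 .
\]
Since $\av\psi=-\frac12a^2\tr\Sigma$, this proves the bound in \eqref{e:ratio}. It also gives $\av{|e^\psi-1|^2}\leq C\chi^2$.

Write $\av g'=\av{ge^\psi}/\av{e^\psi}$, so that $\mu=\av\eta'$ and $\Sigma'=\av{\eta\eta^\top}'-\mu\mu^\top$. If $\av g=0$, Cauchy--Schwarz gives $|\av g'|\leq C\chi\av{|g|^2}^{1/2}$. Thus $|\av S'|\leq C\chi\sqrt\Gamma$ and $|\mu|\leq C\chi\|\Sigma\|_{\rm op}^{1/2}\leq C\chi\Gamma^{1/4}$.

For a complex weight $g$, the quantity $\nF{\av{\eta\eta^\top g}}^2$ is the average of $(\eta_1\cdot\eta_2)^2g_1\bar g_2$ over two independent posterior samples. It can only grow if $g$ is replaced by an upper bound for $|g|$. Splitting as in \eqref{e:Omega}, we get $\nF{\av{\eta\eta^\top}'}\leq C(\nF\Sigma+1)$, and in the same way $|\av{|\eta|^2}'|\leq CK$. This proves the two bounds on $\Sigma'$. Finally, $|\eta|^2-\eta\cdot w=\tr\Sigma-S$, so
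\[
\tr\Sigma'-\mu\cdot w-\tr\Sigma=-\av S'-\mu\cdot\mu .\qedhere
\]
\end{proof}

\section{Score Estimation Error}\label{a:score}

The following weighted inequality takes the place of the Gagliardo--Nirenberg step in \cite{HHL24}. It does not involve the size of the support.

\begin{lemma}\label{l:interp}
Let $q$ be the density of $\xi+W$ for a bounded random vector $\xi$. Let $f:\R^d\to\R^d$ be $C^2$, with all second partial derivatives bounded by $L\geq1$, and put $\epsilon=f-\nabla\log q$. For $0<\rho\leq d^{-1/2}$,
\[
\int\nD{\nabla\epsilon}\,q\leq C\big(\rho^{-1}\sqrt d\,\|\epsilon\|_{L^2(q)}+\rho\,dL\big).
\]
\end{lemma}

\begin{proof}
Let $\mathbf e_k$ be the coordinate vectors and $0\leq u\leq\rho$. By Jensen's inequality,
\[
q(y+u\mathbf e_k)/q(y)=\av{e^{-uW_k-u^2/2}}\geq1/\Upsilon,\qquad\Upsilon=e^{|w|/\sqrt d+1/2},
\]
and $\E\Upsilon\leq C$. Cauchy--Schwarz with weight $\Upsilon$ then gives, for any functions $g_k$,
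\begin{equation}\label{e:shift}
\E\Big(\sum_k|g_k(y+u\mathbf e_k)|^2\Big)^{1/2}\leq C\Big(\sum_k\|g_k\|_{L^2(q)}^2\Big)^{1/2}.
\end{equation}
Up to sign, a third partial derivative of $\log q$ is a posterior third central moment of coordinates of $W$. Its $L^2(q)$ norm is therefore bounded by a universal constant, and $\|\partial_k^2\epsilon^{(l)}\|_{L^2(q)}\leq CL$ for every component $\epsilon^{(l)}$. Taylor's formula reads
\[
\partial_k\epsilon(y)=\frac{\epsilon(y+\rho\mathbf e_k)-\epsilon(y)}\rho-\int_0^\rho\Big(1-\frac u\rho\Big)\partial_k^2\epsilon(y+u\mathbf e_k)\,\de u .
\]
For the Frobenius norm, use \eqref{e:shift} with $g_k=\epsilon$ and $g_k=\partial_k^2\epsilon$. For the trace, note that $|\tr\nabla\epsilon|\leq\sqrt d\,(\sum_k|\partial_k\epsilon^{(k)}|^2)^{1/2}$, and use \eqref{e:shift} with $g_k=\epsilon^{(k)}$ and $g_k=\partial_k^2\epsilon^{(k)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:scorelower}]
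Let $\mathbf n=d^{-1/2}(1,\dots,1)$, $a=\delta/\sqrt\Lambda$ and $\omega=(Ld^{3/2}/a)^{1/2}\geq1$. The function
\[
s_t(x)=-\sigma_t^{-2}x+\sigma_t^{-1}a\sin(\omega\,\mathbf n\cdot x/\sigma_t)\,\mathbf n
\]
satisfies both assumptions. Under every $\varrho_t$, the variable $\vartheta=\omega\,\mathbf n\cdot x/\sigma_t$ has law $\cN(0,\omega^2)$. Along the ODE it obeys $\de\vartheta/\de\log\gamma=a\omega\sin\vartheta$. With $b=\tanh(a\omega\Lambda)$, integration gives
\[
\cos\vartheta_0-\cos\vartheta_{T-\tau}=\frac{b\sin^2\vartheta_0}{1-b\cos\vartheta_0}\geq\frac b2\sin^2\vartheta_0 .
\]
Since $\E\sin^2\vartheta_0=(1-e^{-2\omega^2})/2\geq2/5$, the mean of $\cos\vartheta$ drops by at least $b/5$. As $h\to0$ the numerical solution converges pointwise to the solution of the ODE, so the lower limit of the total variation distance is at least $b/10$. Finally, $a\omega\Lambda=(d\Lambda)^{3/4}(L\delta)^{1/2}$.
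\end{proof}

\section{Discretization Error}\label{a:disc}

We keep the notation of one rescaled step. Let $J_j=\nabla_yy_j$ and $\wt J_j=\nabla_y\wt y_j$, and define
\[
\ell_j=\log\frac{q_{\alpha_j}(y_j)\,|\det J_j|}{q_1(y)},\qquad\wt\ell=\log\frac{q_{\alpha_+}(\wt y_+)\,|\det\wt J_+|}{q_1(y)},\qquad G_0=\{y:rK\leq\mathfrak c\}.
\]
Here $\mathfrak c>0$ is a sufficiently small constant depending only on $B$.

\begin{proposition}\label{p:exact}
For $y\in G_0$ and all $j$,
\begin{equation}\label{e:local}
|\ell_j|\leq Cr^2\Gamma\leq1,\qquad|\ell_+|\leq Cr^2\,\Gamma\,(CrK)^{p-1}.
\end{equation}
If $y,y'\in G_0$ and $|y_j-y_j'|\leq\sqrt r$ for some $j$, then
\begin{equation}\label{e:bilip}
\max_k|y_k-y_k'|\leq4|y_j-y_j'| .
\end{equation}
In particular, since $y_1=y$, each map $y\mapsto y_j$ is injective on $G_0$.
\end{proposition}

We measure the score error at the exact-score stage points. Put $\se=\max_{k\leq\st}|\epsilon_k(y_k)|$ and $\sg=\max_{k\leq\st}\nD{\nabla\epsilon_k(y_k)}$, and let
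\[
\Xi=r\Big(\se^2+\sg+\big(Ld^{3/2}+|\nabla\log q_{\alpha_+}(y_+)|\big)\se\Big),\qquad G=G_0\cap\{\Xi\leq\mathfrak c\}.
\]

\begin{proposition}\label{p:learned}
The map $y\mapsto\wt y_+$ is injective on $G$, and $\wt\ell\geq\ell_+-C\Xi$ on $G$.
\end{proposition}

We first deduce the upper bounds and then prove the two propositions.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $\mathcal S=(d\Lambda)^{3/4}(L\delta)^{1/2}$. We may assume that $\mathcal S\leq1$ and that $nh$ is small, in particular $16nr\leq\mathfrak c$. Otherwise \eqref{e:main} is trivial. Lemma~\ref{l:tv}, Proposition~\ref{p:learned} and Markov's inequality bound the $i$-th term of \eqref{e:telescope} by
\begin{equation}\label{e:three}
\bP(G_0^c)+\E[|\ell_+|;G_0]+C\,\E[\Xi;G_0].
\end{equation}
By \eqref{e:Ktail},
\[
\bP(G_0^c)\leq(r/\mathfrak c)^{p+1}\E[K^{p+1};K>16n]\leq r(Cnr)^p,\qquad\E[\Gamma K^{p-1}]\leq(16n)^{p-1}\E\Gamma+(Cn)^p .
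\]
By \eqref{e:local}, the first two terms of \eqref{e:three} are therefore at most $h_i(Cnh)^p(1+\E\Gamma/n)$. Lemma~\ref{l:energy} bounds their sum over $i$ by $\Lambda(Cnh)^p$.

For the third term, Proposition~\ref{p:exact} and Lemma~\ref{l:tv} give $\E[g(y_k);G_0]\leq3\int g\,q_{\alpha_k}$ for $g\geq0$. Let $\delta_{ik}=\|\epsilon_k\|_{L^2(q_{\alpha_k})}$. Using Lemma~\ref{l:interp} and $\int|\nabla\log q_\alpha|^2q_\alpha\leq d$, we obtain
\[
\E[\Xi;G_0]\leq Ch_i\sum_{k\leq\st}\big(\delta_{ik}^2+\rho^{-1}\sqrt d\,\delta_{ik}+\rho\,dL+Ld^{3/2}\delta_{ik}\big).
\]
Assumption~\ref{as:score} says that $\sum_ih_i\delta_{ik}^2\leq\delta^2$, so $\sum_ih_i\delta_{ik}\leq\sqrt\Lambda\,\delta$. The sum over $i$ is thus at most
\[
C\st\big(\delta^2+\rho^{-1}\sqrt{d\Lambda}\,\delta+\rho\,dL\Lambda+Ld^{3/2}\sqrt\Lambda\,\delta\big).
\]
Take $\rho=\mathcal S/(dL\Lambda)$, or let $\rho\to0$ if $\delta=0$. The two middle terms equal $\mathcal S$, and the other two are at most $\mathcal S^2\leq\mathcal S$. This proves \eqref{e:main}.

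By convexity, the relative entropy of $\varrho_0$ with respect to $\cN(0,I_d)$ is at most $\frac12(\lambda_0^2R^2+d\lambda_0^4)$. Pinsker's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:complexity}]
Part (1) follows from $h=\Lambda/N$. For (2) we use iterated collocation, as do \cite{LZWC,GCS,WH}. Let $p=\lceil\log(3\Lambda/\varepsilon)\rceil\geq2$. Let $x_1,\dots,x_p$ be the Gauss--Legendre nodes in $[0,1]$, with Lagrange polynomials $g_k$. For any choice of signs, Gauss quadrature gives $\int_0^1(\sum_k\pm g_k)^2=1$. Hence $\sum_k|\int_0^xg_k|\leq1$ for $x\in[0,1]$.

Compute values at the nodes by Euler steps. Update them $p-2$ times by Picard iteration with the matrix $(\int_0^{x_j}g_k)$, and finish with the weights $\int_0^1g_k$. The Euler values have error $O(H^2)$, each later round gains a factor $H$, and the interpolation error is $O(H^{p+1})$. So this is an explicit method of order $p$, with $\st\leq p^2$, that satisfies \eqref{e:tableau} with $B=1$. For $N=\lceil eCn\Lambda\rceil$ its discretization error is at most $\Lambda e^{-p}\leq\varepsilon/3$.
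\end{proof}

\subsection{Proof of Proposition~\ref{p:exact}}
Fix a real $y$ and let $r$ be complex with $|r|\leq\mathfrak c_2/K$, where $\mathfrak c\ll\mathfrak c_2\ll\mathfrak c_1$. Write $y_j=y+(\alpha_j-1)m+v_j$. Let $\psi_j,\chi_j,\mu_j,\Sigma_j$ be the quantities $\psi,\chi,\mu,\Sigma'$ of Lemma~\ref{l:tilt} at $(\alpha_j,y_j)$. By \eqref{e:stage}, we have $J_j=P_j(I+E_j)$ and
\begin{equation}\label{e:rec}
v_j=(P_j-1)w+\omega_jm+\sum_{k<j}Q_{jk}\mu_k,\qquad E_j=\sum_{k<j}Q_{jk}\frac{\alpha_kP_k}{P_j}\,\Sigma_k(I+E_k).
\end{equation}
We show by induction on $j$ that these are holomorphic in $r$, with
\begin{equation}\label{e:ind}
|v_j|\leq|r|\sqrt{\Gamma/K}\leq C|r|\sqrt K,\qquad\nF{E_j}\leq C|r|\sqrt\Gamma\leq\tfrac12 .
\end{equation}
Suppose this holds for $k<j$. Then Lemma~\ref{l:tilt} applies at those stages with $\chi_k\leq C|r|\sqrt\Gamma$, so $|\mu_k|\leq C|r|\sqrt{\Gamma K}$. Since $\theta(|w|+\sigma|m|)\leq2K$ and $\sum_k|Q_{jk}|\leq C|r|$, we get
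\[
|v_j|\leq C|r|^2\sqrt{\Gamma K}\leq C\mathfrak c_2|r|\sqrt{\Gamma/K}.
\]
The bound on $E_j$ uses only \eqref{e:tilt} and $\nF{E_k}\leq\frac12$. The induction therefore closes for small $\mathfrak c_2$, with constants independent of $j$.

By \eqref{e:ratio}, $\ell_j$ extends holomorphically to the disc as
\begin{equation}\label{e:ell}
\ell_j=-(\alpha_j-1)\tr\Sigma-v_j\cdot w-\tfrac12v_j\cdot v_j+\log\av{e^{\psi_j}}+d\log P_j+\tr\log(I+E_j).
\end{equation}
The third, fourth and fifth terms are $O(|r|^2\Gamma)$; for the fifth we use $\theta d\leq K$. From \eqref{e:coef}, \eqref{e:tilt}, \eqref{e:rec} and \eqref{e:ind},
\[
v_j\cdot w=\sum_kQ_{jk}\,\mu_k\cdot w+O(|r|^2\Gamma),\qquad\tr\log(I+E_j)=\sum_kQ_{jk}\tr\Sigma_k+O(|r|^2\Gamma).
\]
Here we used $\theta(|w|^2+\sigma|m\cdot w|)\leq\Gamma$ and $|\tr\Sigma_kE_k|\leq\nF{\Sigma_k}\nF{E_k}$. The last estimate in \eqref{e:tilt} now gives
\[
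\ell_j=\Big(\sum_kQ_{jk}-\alpha_j+1\Big)\tr\Sigma+O(|r|^2\Gamma)=O(|r|^2\Gamma).
\]

For real $r$, the exact flow $\Phi$ satisfies $q_{\alpha_+}(\Phi)\det\nabla\Phi=q_1$. The Taylor coefficients in $r$ of $y_+$ and $\Phi$ agree through degree $p$ for all $y$, and hence so do those of their Jacobians. Thus $\ell_+$ vanishes to order $p+1$ at $r=0$. The Schwarz lemma gives
\[
|\ell_+|\leq C(\mathfrak c_2/K)^2\,\Gamma\,(|r|K/\mathfrak c_2)^{p+1},
\]
which proves \eqref{e:local}.

Now let $r>0$ and $y,y'\in G_0$, with $|y_j-y_j'|\leq\sqrt r$. By \eqref{e:ind}, all $|v_k|$ and $|v_k'|$ are at most $\sqrt r$. Since $\nabla m\succeq0$ and $\alpha_j\geq1$, the map $y\mapsto y+(\alpha_j-1)m(y)$ does not decrease distances. Hence $|y-y'|\leq3\sqrt r$. We claim that for all $k$,
\[
|(y_k-y_k')-(y-y')|\leq\tfrac12|y-y'| .
\]
If this holds for $l<k$, the segment $[y_l,y_l']$ lies within $7\sqrt r\leq\mathfrak c_1/\sqrt{K(y)}$ of $y+(\alpha_l-1)m(y)$. By Lemma~\ref{l:tilt}, $m_{\alpha_l}$ is $CK(y)$-Lipschitz on it. Then \eqref{e:stage} gives the claim for $k$, with the constant $CrK(y)\leq\frac12$. The claim implies \eqref{e:bilip}. \qed

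\subsection{Proof of Proposition~\ref{p:learned}}
Fix $y\in G$. Since $\alpha_k\wh m_k(z)=z+\sigma_ks_{t_{ik}}(\sigma_kz)$, each entry of $\nabla\wh m_k$ is $L\sqrt d$-Lipschitz. So on the ball $\mathcal B_k=\{|z-y_k|\leq\se\}$,
\begin{equation}\label{e:ball}
r\nD{\nabla\wh m_k(z)-\alpha_k\Sigma_k}\leq r(\sg+2Ld^{3/2}\se)\leq2\Xi,\qquad r\nF{\nabla\wh m_k(z)}\leq C\mathfrak c .
\end{equation}
Subtracting the two stage recursions gives
\[
\wt y_j-y_j=\sum_{k<j}Q_{jk}\big(\wh m_k(\wt y_k)-\wh m_k(y_k)+\epsilon_k(y_k)/\alpha_k\big).
\]
If $\wt y_k\in\mathcal B_k$ for $k<j$, the right side has norm at most $\frac12\max_{k<j}|\wt y_k-y_k|+Cr\se$. By induction,
\begin{equation}\label{e:disp}
|\wt y_j-y_j|\leq Cr\se\leq\se .
\end{equation}
Similarly,
\[
\wt J_j-J_j=\sum_{k<j}Q_{jk}\Big((\nabla\wh m_k(\wt y_k)-\alpha_k\Sigma_k)P_k(I+E_k)+\nabla\wh m_k(\wt y_k)(\wt J_k-J_k)\Big).
\]
By \eqref{e:ind} and \eqref{e:ball}, $\nD{\wt J_j-J_j}\leq C\Xi+\frac12\max_{k<j}\nD{\wt J_k-J_k}$. Hence $\nD{\wt J_+-J_+}\leq C\Xi$. Since $\nF{(I+E_+)^{-1}-I}\leq1$, the matrix $M=J_+^{-1}(\wt J_+-J_+)$ also has $\nD M\leq C\Xi$. It follows that $|\log\det(I+M)|\leq|\tr M|+\nF M^2\leq C\Xi$. Moreover $\nabla^2\log q_\alpha\succeq-I$, so \eqref{e:disp} gives $\log q_{\alpha_+}(\wt y_+)\geq\log q_{\alpha_+}(y_+)-C\Xi$. This proves $\wt\ell\geq\ell_+-C\Xi$.

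Suppose that $y,y'\in G$ and $\wt y_+=\wt y_+'$. We may assume $\se=\se(y)\geq\se(y')$. Then
\[
|y_+-y_+'|\leq Cr\se\leq C\sqrt{r\Xi}\leq\sqrt r .
\]
By \eqref{e:bilip} and \eqref{e:disp}, both $\wt y_k$ and $\wt y_k'$ are within $Cr\se$ of $y_k$, and so lie in $\mathcal B_k$. Induction with \eqref{e:ball} gives $|(\wt y_k-\wt y_k')-(y-y')|\leq\frac12|y-y'|$ for all $k$. The last stage yields $y=y'$. \qed

\section{Lower Bound on the Number of Steps}\label{a:lower}

Fix a small $\beta>0$, depending on the method, $\tau$, $T$ and $\beta_0$. It is enough to prove Theorem~\ref{t:lower} in dimension
\[
d=\lfloor\beta/(h_0\lambda_0^2)\rfloor\leq\beta_0N .
\]
Indeed, if the data are padded with zero coordinates, the original coordinates of the sampler evolve as before, and projection does not increase total variation. Now $N\asymp d$, and every step has $rd\leq C\beta$. In this appendix, constants may depend on the method, $\tau$, $T$ and $\beta$, except that those in bounds of the form $C\beta$ or $O(\beta)$ do not depend on $\beta$. Limits are taken as $d\to\infty$.

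\subsection{The limiting map}
Let $\varpi(\zeta)=1/(1+e^{-\zeta})$. A step of length $\beta$ for $\zeta'=\varpi(\zeta)$ has stages
\[
f_j(\zeta)=\zeta+\beta\sum_{k<j}a_{jk}\varpi(f_k(\zeta)).
\]
Put $f=f_+$. We have $f(\zeta)-\zeta=\beta\varpi(\zeta)(1+O(\beta))$ and $f'=1+O(\beta)$. So $f$ is an increasing analytic diffeomorphism of $\R$ whose orbits run from $-\infty$ to $+\infty$. Define
\[
\mathfrak l(\zeta)=\log\frac{f'(\zeta)\,\varpi(\zeta)}{\varpi(f(\zeta))},\qquad\mathcal L(\zeta)=\sum_{j\in\mathbb Z}\mathfrak l(f^{\circ j}(\zeta)).
\]
At $-\infty$ we have $f=\zeta+\beta e^\zeta+O(e^{2\zeta})$, and at $+\infty$ we have $f=\zeta+\beta+O(e^{-\zeta})$. These are convergent expansions in $e^{\pm\zeta}$, and they give $\mathfrak l=O(e^{2\zeta})$ and $\mathfrak l=O(e^{-\zeta})$ respectively. An orbit has at most $C/\varpi(x)$ points in $[x,x+1]$. Hence the sum of $|\mathfrak l|$ over any orbit is at most a constant $C_*$, and the points with $|\zeta|>A$ contribute at most $Ce^{-A}$.

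\begin{lemma}\label{l:fatou}
The function $\mathcal L$ is real analytic and not identically zero.
\end{lemma}

\begin{proof}
We use two classical facts \cite[\S8, \S10]{Milnor}. First, in the variable $z=e^\zeta$, the map $f$ is a real holomorphic germ $F(z)=z+\beta z^2+O(z^3)$. Such a germ has an inverse repelling Fatou coordinate. This is an injective holomorphic function $z(u)$ on a left half-plane, real for real $u$, with $z(u+1)=F(z(u))$. It satisfies $z(u)\sim-1/(\beta u)$ and $z'(u)\sim1/(\beta u^2)$ as $u\to-\infty$. Second, in the variable $x=e^{-\zeta}$, the map $f$ is a holomorphic germ with multiplier $e^{-\beta}$. By Koenigs' theorem, a germ $\mathcal K(x)=x+O(x^2)$ conjugates it to multiplication by $e^{-\beta}$.

Extend $\Psi(u)=\log z(u)$ and $\Theta(\zeta)=-\beta^{-1}\log\mathcal K(e^{-\zeta})$ to analytic diffeomorphisms of $\R$ by the rules $\Psi(u+1)=f(\Psi(u))$ and $\Theta\circ f=\Theta+1$. With $g=\log(\Psi'/\varpi(\Psi))$ we have $\mathfrak l(\Psi(u))=g(u+1)-g(u)$ and $g(-\infty)=\log\beta$. Also $\Theta'(+\infty)=1/\beta$, and $(\Theta\circ\Psi)'$ has period $1$. Telescoping gives
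\[
\mathcal L(\Psi(u))=\log(\Theta\circ\Psi)'(u),
\]
so $\mathcal L$ is analytic.

Suppose that $\mathcal L\equiv0$. Then for large real $u$ we have $e^{\Psi(u)}=1/\mathcal K^{-1}(be^{-\beta u})$ with a constant $b>0$. The right side is holomorphic on a right half-plane and has period $2\pi\mathrm i/\beta$.

The map $F$ is the last of the nonconstant functions $F_j=z\exp(\beta\sum_{k<j}a_{jk}F_k/(1+F_k))$. The complement of a relatively closed countable set in a planar domain is connected, and a nonconstant holomorphic function on a domain has countable fibers. By induction, the $F_j$ and then all iterates of $F$ are holomorphic outside closed countable sets that avoid $(0,\infty)$. For a large integer $j$, the function $F^{\circ j}(z(u-j))$ is therefore holomorphic, outside a relatively closed countable set, on a left half-plane that overlaps the right half-plane above. It equals $e^\Psi$ on the real axis. By the identity theorem it has period $2\pi\mathrm i/\beta$, and it agrees with $z(u)$ where both are defined. This contradicts the injectivity of $z$.
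\end{proof}

\subsection{The data}
Put $t_c=d^{-1/4}$ and $M=\lceil\sigma_{t_c}^{-d}\rceil$. Let $\mu_*$ be uniform on independent points $X^1,\dots,X^M\sim\cN(0,I_d)$. Since $T\geq1$, we have $\log M\leq d/10$ for large $d$. As $\bP(|X^1|>2\sqrt d)\leq e^{-d/2}$, the event $\mathcal G=\{\max_l|X^l|\leq2\sqrt d\}$ has probability $1-o(1)$.

Fix a time $t_i$, $0\leq i\leq N$, and write $\gamma=\gamma_{t_i}$ and $\kappa=d\lambda^2$. Let $\bar q$ be the density of $\cN(0,\sigma^{-2}I_d)$. For a rescaled point $y$ define
\[
W_l=y-\gamma X^l,\quad u_l=\frac{\phi(W_l)}{M\bar q(y)},\quad U=\sum_lu_l,\quad\pi_l=\frac{u_l}U,\quad\zeta_l=\log\frac{\pi_l}{1-\pi_l}.
\]
The $\pi_l$ are the posterior weights. Let $*$ be the index of the largest one, and let $\zeta=\zeta_*$. Finally put
\[
e_{ll'}=W_l\cdot W_{l'}-d\sigma^2-\kappa\mathbf 1_{l=l'},\qquad\mathcal E=\sum_l\pi_le_{ll}^2+\sum_{l,l'}\pi_l\pi_{l'}e_{ll'}^2,\qquad\mathcal V=\sum_l\pi_le^{-|\zeta_l|}.
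\]
Given a constant $A\geq2$, we call $y$ \emph{regular} at time $t_i$ if the following hold.
\begin{enumerate}
\item[(a)] $|y|\leq2\sqrt d/\sigma$ and $\mathcal E\leq d^{9/8}$.
\item[(b)] If $|\zeta|\leq A+1$, then $\pi_l\leq d^{-1/8}$ for all $l\neq*$.
\item[(c)] If $t_i\geq2t_c$, then $\zeta\geq\sqrt d$ and $\big||W_*|^2-d\big|+|X^*\cdot W_*|\leq d^{2/3}$.
\item[(d)] If $i=0$, then $\zeta<-A$.
\end{enumerate}

Let $\bP_i$ be the joint law of the points and $y=\gamma X^1+W$. On functions that are symmetric in the points, this agrees with drawing $y$ from the true rescaled density at time $t_i$.

\begin{lemma}\label{l:code}
For each fixed $A$ and each interval $I\subset[0,1]$,
\[
\sum_i\bP_i(\zeta\in I)\leq C|I|,\qquad\sum_i\E_i[\mathcal V;|\zeta|>A]\leq Ce^{-A}+o(1),\qquad\sum_i\bP_i(y\text{ is not regular})=o(1).
\]
The constant $C$ does not depend on $A$ or $I$.
\end{lemma}

\begin{proof}
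Let $\bQ$ be the law under which $y\sim\bar q$ is independent of the points. The density of $\bP_i$ with respect to $\bQ$ is $Mu_1$, which may be replaced by $U$ on symmetric functions. Consequently
\begin{equation}\label{e:bayes}
\bP_i(U\leq x)\leq x,\qquad\E_i\sum_l\pi_lg_l=\E_ig_1,
\end{equation}
whenever the functions $g_l\geq0$ are permuted along with the points.

\emph{Step 1: inner products.} The variable $e_{11}=|W|^2-d$ has tails $2\exp(-c\min\{x^2/d,x\})$. Suppose that $y\sim\bar q$ and that two vectors are drawn independently from $\cN(\sigma^2y,\lambda^2I_d)$, the posterior law of the noise for Gaussian data. Their inner product is a sum of $d$ independent subexponential terms with total mean $d\sigma^2$. So the probability $b(x)$ that it deviates from $d\sigma^2$ by more than $x$ obeys the same bound. Splitting according to whether $U\leq b(x)^{1/2}$ gives
\[
\E_i\sum_{l\neq l'}\pi_l\pi_{l'}\mathbf 1_{|e_{ll'}|>x}=\E_{\bQ}\,U^{-1}\sum_{l\neq l'}u_lu_{l'}\mathbf 1_{|e_{ll'}|>x}\leq2b(x)^{1/2}.
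\]
By Jensen's inequality, every moment of $\mathcal E/d$ is bounded. Hence (a) fails with probability $O(d^{-2})$ at each time.

\emph{Step 2: anticoncentration.} Let $\mathcal H$ be an event determined by $y,X^2,\dots,X^M$. We claim that
\begin{equation}\label{e:anti}
\bP_i(\zeta_1\in[x_-,x_+],\mathcal H)\leq C\,\frac{x_+-x_-}{\sqrt d}\,\min\big\{\bP_i(\zeta_1\leq x_+,\mathcal H),\ \bP_i(\zeta_1\geq x_-,\mathcal H)\big\}^{1/2}.
\end{equation}
Condition on $y,X^2,\dots,X^M$. Then $W\sim\cN(\sigma^2y,\lambda^2I_d)$ and $\zeta_1=\mathrm{const}-|W|^2/2$. Dividing the coordinates into two halves writes $\zeta_1=\zeta'+\zeta''$ with independent terms. Each is an affine function of a noncentral chi-square variable, and has density at most $C/\sqrt d$. By continuity, choose $x'+x''=x_+$ so that the events $\{\zeta'\leq x'\}$ and $\{\zeta''\leq x''\}$ have the same probability $\rho$. Then $\rho^2\leq\bP(\zeta_1\leq x_+)$. If $\zeta_1\leq x_+$, one of the two events occurs. Integrating over the other variable bounds the probability of the interval by $2\rho\,C(x_+-x_-)/\sqrt d$. The upper tail is treated in the same way, and Jensen's inequality removes the conditioning.

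\emph{Step 3: location of the transition.} Let $x_i=\sqrt d\,(t_i-t_c)$ and $U'=U-u_1$. We have
\[
\log u_1=\tfrac12(\sigma^2|y|^2-|W|^2)-d\log\sigma-\log M .
\]
The first term is half the difference of two chi-square variables with $d$ degrees of freedom. The rest equals $d\int_{t_c}^{t_i}\gamma_t^2\,\de t+O(1)$. Outside an event of probability $2e^{-\sqrt d}$ we have $U'\leq e^{\sqrt d}$ and $U\geq e^{-\sqrt d}$, by $\E_iU'\leq1$ and \eqref{e:bayes}. In that case $\zeta_1\leq\sqrt d$ forces $\log u_1\leq2\sqrt d$, and $\zeta_1\geq-\sqrt d$ forces $\log u_1\geq-2\sqrt d-1$. Since $|x_i|\leq T\sqrt d$, chi-square tail bounds give
\begin{equation}\label{e:window}
\bP_i(\zeta_1\leq\sqrt d)\leq Ce^{-c|x_i|}\ \text{ if }x_i\geq0,\qquad\bP_i(\zeta_1\geq-\sqrt d)\leq Ce^{-c|x_i|}\ \text{ if }x_i\leq0 .
\end{equation}
The spacing of the $x_i$ is of order $d^{-1/2}$. So \eqref{e:anti} yields $\sum_i\bP_i(\zeta_1\in I)\leq C|I|$ for every interval $I\subset[-\sqrt d,\sqrt d]$.

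The first claim of the lemma now follows from \eqref{e:bayes}, because $\zeta\geq0$ implies $\pi_*\geq\frac12$. If $|\zeta|>A$, then $|\zeta_l|>A$ for all $l$. So the second sum is at most
\[
\sum_i\E_i[e^{-|\zeta_1|};|\zeta_1|>A]\leq Ce^{-A}+(N+1)e^{-\sqrt d}.
\]
Conditions (c) and (d) concern times with $|x_i|\geq d^{1/4}$. Their failure probabilities sum to $o(1)$, by \eqref{e:bayes}, \eqref{e:window} and concentration of $|W|^2$ and $X^1\cdot W$.

\emph{Step 4: condition \textup{(b)}.} Let $\mathcal H=\{\max_{l\neq1}u_l\geq d^{-1/8}U'\}$. By \eqref{e:bayes}, (b) fails with probability at most $C_A\bP_i(|\zeta_1|\leq A+1,\mathcal H)$. On $\mathcal H\cap\{\zeta_1\leq A+1\}$, either $U\leq C_Ad^{-1/8}$ or $u_l\geq d^{-1/4}$ for some $l\neq1$. Since $\log u_1$ has density at most $C/\sqrt d$ under $\bP_i$, the second event has probability at most
\[
M\,\bQ(u_1\geq d^{-1/4})=\E_i[u_1^{-1};u_1\geq d^{-1/4}]\leq Cd^{-1/4}.
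\]
By \eqref{e:bayes}, \eqref{e:anti} and \eqref{e:window}, the failure probabilities of (b) sum to at most
\[
C_Ad^{-1/2}\sum_i\min\{d^{-1/16},e^{-c|x_i|}\}=o(1).\qedhere
\]
\end{proof}

\subsection{One step}
Write $\ell=\ell_+$, and let $\zeta^{\rm new}$ be the value of $\zeta$ at the point $y_+$ and time $t_{i+1}$.

\begin{lemma}\label{l:step}
On $\mathcal G$, every step is a diffeomorphism of $\R^d$. For fixed $A$, the following hold uniformly over steps and regular points $y$.
\begin{enumerate}
\item $|\zeta^{\rm new}-\zeta|\leq1$.
\item $|\ell|\leq C\mathcal V+\vartheta_i$, where the $\vartheta_i$ are deterministic and $\sum_i\vartheta_i=o(1)$.
\item If $|\zeta|\leq A+1$, then $\zeta^{\rm new}=f(\zeta)+o(1)$ and $\ell=\mathfrak l(\zeta)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\mathcal G$ every denoiser $m_{\alpha_k}$ is globally $Cd$-Lipschitz. So $y\mapsto y_+-y$ is $C\beta$-Lipschitz, and the step is a diffeomorphism. At a regular point, all the vectors $W_l$ and $\eta_l=w-W_l$ have length $O(\sqrt d)$. Hence $K=O(d)$ and $rK\leq C\beta$, and Proposition~\ref{p:exact} and its proof apply. By \eqref{e:ind}, $|\psi_j|\leq C\beta$ at every data point. The posterior weights at stage $j$ are proportional to $\pi_le^{\psi_j(l)}$, which proves (1).

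For (2), suppose first that $t_i<2t_c$. There are $O(d^{3/4})$ such steps. Let $V$ be the variance of $W_l\cdot W_{l'}$ for independent $l,l'\sim\pi$, and let $\Pi=\sum_l\pi_l^2$. Since $1-\Pi\leq2(1-\pi_l)$ for each $l$,
\[
V\leq2\mathcal E+2\kappa^2\Pi(1-\Pi)\leq2\mathcal E+4\kappa^2\mathcal V .
\]
The function $\eta_l\cdot\eta_{l'}$ is obtained from $W_l\cdot W_{l'}$ by centering in each index, so $\nF\Sigma^2\leq V$. The function $S$ is the centered version of $w\cdot W_l-|W_l|^2$, so $\av{S^2}\leq2V+2\mathcal E$. Now \eqref{e:local} gives $|\ell|\leq C\mathcal V+Cd^{-7/8}$.

Next suppose that $t_i\geq2t_c$. By (c) and the bound on $\psi_j$, the quantities $\mu_j$, $\Sigma_j$, $\tr\Sigma$, $\av{e^{\psi_j}}-1$, $w-W_*$ and $m-\gamma X^*$ are all $O(e^{-\sqrt d/2})$. Then \eqref{e:rec} and \eqref{e:ell} give
\[
\ell=(P_+-1)(d-|w|^2)-\omega_+\,m\cdot w+O(d^{-3})=O(d^{-4/3}).
\]
There are $O(d)$ such steps, so (2) follows.

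In (3) we have $t_i<2t_c$ by (c), and so $r\kappa=\beta+o(1)$. The weight $\pi_*=\varpi(\zeta)$ is bounded away from $0$ and $1$. Let $\pi^\circ$ be the posterior conditioned on $l\neq*$. Let $W^\circ$ and $\Sigma^\circ$ be the mean and covariance of $W_l$ under $\pi^\circ$, and put $\Delta=W^\circ-W_*$. Then $\eta_*=(1-\pi_*)\Delta$. Conditions (a) and (b) give the following relations, where $\simeq$ denotes equality up to $o(d)$, in $L^2(\pi^\circ)$ for functions of $l$:
\begin{equation}\label{e:gram}
|\Delta|^2\simeq\kappa,\quad\Delta\cdot W_*\simeq-\kappa,\quad\Delta\cdot W_l\simeq0,\quad\eta_l\cdot W_l\simeq-\kappa,\quad\tr\Sigma^\circ\simeq\kappa,\quad\nF{\Sigma^\circ}\simeq0 .
\end{equation}
Write $\varpi_j=\varpi(f_j(\zeta))$. We claim that at stage $j$ the weight of $*$ is $\varpi_j+o(1)$, and that
\begin{equation}\label{e:twostate}
\mu_j=(\varpi_j-\pi_*)\Delta+o(\sqrt d),\qquad\Sigma_j=\varpi_j(1-\varpi_j)\Delta\Delta^\top+(1-\varpi_j)\Sigma^\circ+o(d),
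\end{equation}
with the last error measured in nuclear norm. If this holds for $k<j$, then \eqref{e:rec} gives
\[
v_j=r\sum_ka_{jk}(\varpi_k-\pi_*)\Delta+o(d^{-1/2}).
\]
By \eqref{e:gram} we then have, in $L^2(\pi^\circ)$,
\[
\psi_j(*)-\psi_j(l)=\beta c_j\pi_*+\beta\sum_ka_{jk}(\varpi_k-\pi_*)+o(1)=f_j(\zeta)-\zeta+o(1).
\]
Since $\psi_j$ is bounded, the log-odds of $*$ become $f_j(\zeta)+o(1)$, and the conditional law on the other points changes by $o(1)$ in total variation. As $|\eta_l|=O(\sqrt d)$, the claim follows for $j$. In particular $\zeta^{\rm new}=f(\zeta)+o(1)$.

Insert \eqref{e:twostate} into the recursion \eqref{e:rec} for $E_j$, and compare it with $f_j'=1+\beta\sum_ka_{jk}\varpi_k(1-\varpi_k)f_k'$. By induction,
\[
E_j=(f_j'(\zeta)-1)\frac{\Delta\Delta^\top}{|\Delta|^2}+E_j^\circ,\qquad\nF{E_j^\circ}=o(1),\qquad\tr E_j^\circ=\beta\sum_ka_{jk}(1-\varpi_k)+o(1).
\]
With $b=\sum_ka_{+k}(1-\varpi_k)$, it follows that $\log\det J_+=\log f'(\zeta)+\beta b+o(1)$. At any point the true density equals $\phi(W_*)/(M\pi_*)$. During the step, $W_*$ changes by $v_+-(\alpha_+-1)\eta_*=-rb\Delta+o(d^{-1/2})$. Hence
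\[
\log\frac{q_{\alpha_+}(y_+)}{q_1(y)}=-\beta b+\log\frac{\varpi(\zeta)}{\varpi(f(\zeta))}+o(1).
\]
Adding $\log\det J_+$ proves (3).
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}
Let $Y_i$ be the rescaled numerical trajectory, and let $H_i$ be the sum of $\ell$ over its first $i$ steps. Probabilities now refer to both the data points and $Y_0$. On $\mathcal G$, a change of variables shows that the ratio of the numerical density to the true density at $Y_i$ is $e^{-H_i}$. Call the index $i$ \emph{controlled} if $|H_i|\leq C_*+2$. For $g\geq0$ symmetric in the data points,
\begin{equation}\label{e:change}
\E[g(Y_i);\ \mathcal G,\ i\text{ controlled}]\leq e^{C_*+2}\,\E_ig .
\end{equation}

By Lemma~\ref{l:fatou}, $\mathcal L$ has finitely many zeros in $[0,1]$. Cover them by a finite union $\mathcal Z$ of short, relatively open intervals in $[0,1]$. Next choose $\varepsilon\in(0,1)$ with $|\mathcal L|\geq3\varepsilon$ on $[0,1]\setminus\mathcal Z$. Then take $A$ large, and finally $d$ large. By \eqref{e:change}, Lemma~\ref{l:code}, Lemma~\ref{l:step}(2) and Markov's inequality, these choices can be made so that the following all hold with probability at least $\frac12$:
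\begin{itemize}
\item the event $\mathcal G$ occurs;
\item at every controlled index, $Y_i$ is regular and $\zeta(Y_i)\notin\mathcal Z$;
\item the sum of $|\ell|$ over the controlled indices $i<N$ with $|\zeta(Y_i)|>A$ is at most $\varepsilon$.
\end{itemize}

Work on this event, and follow the trajectory for as long as its indices are controlled. It starts with $\zeta<-A$, and $\zeta$ moves by at most $1$ in each step. By Lemma~\ref{l:step}(3), $\zeta$ increases by at least a constant $c_A>0$ whenever $|\zeta|\leq A+1$. So the indices with $|\zeta|\leq A$ form a single block of bounded length, along which $\zeta$ stays within $o(1)$ of an orbit of $f$. Every partial sum therefore satisfies $|H_{i+1}|\leq C_*+\varepsilon+o(1)$. By induction, all indices are controlled.

In particular $Y_N$ is regular, so $\zeta(Y_N)\geq\sqrt d$. The trajectory thus crosses $[-A,A]$ completely, and on the way it visits some $\zeta^\circ\in[0,1]\setminus\mathcal Z$. Consequently
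\[
|H_N-\mathcal L(\zeta^\circ)|\leq\varepsilon+Ce^{-A}+o(1)\leq2\varepsilon,
\]
and $|H_N|\geq\varepsilon$. We conclude that
\[
\E\big[\TV(\varrho_{T-\tau},\wt\varrho_{T-\tau});\mathcal G\big]=\tfrac12\,\E\big[|1-e^{H_N}|;\mathcal G\big]\geq\tfrac14(1-e^{-\varepsilon}).
\]
The number $\varepsilon$ does not depend on $N$. Some choice of the data points in $\mathcal G$ therefore has the required error. \qed

\end{document}
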